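# Approximation of Koopman Operators over Limiting Sets of Dissipative Evolution Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper derives rates of convergence for kernel approximations of the Koopman operator when the state space is a Hilbert space and the limiting set $\Omega$ is not assumed to be a domain or a manifold. The dynamics is a $C^\infty$ map with compact derivative, such as the time-one map of the two-dimensional Navier–Stokes equations, and $\Omega$ is a compact invariant set or the closure of a precompact orbit. The kernel is a Matérn kernel in the norm of the state space. From any sufficiently dense, noise-free record in $\Omega$, a localized kernel method retains $n$ samples and builds a linear model of dimension at most $n$. For $C^m$ observables, kernel order at least $m$, and any fixed forecast horizon, its uniform error is $O(n^{-m/D})$ for every $D$ above the upper box dimension of $\Omega$. No method using $n$ values of the observable in $\Omega$ achieves this for $D$ below the lower box dimension. Rates are also derived for the usual global regularized interpolant. The proofs rest on two results. The first shows that every such $\Omega$ has thickness exponent zero. The second is a trace theorem that approximates smooth functions on $\Omega$ by elements of the native space.

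**Keywords** Koopman Operator · Reproducing Kernel Hilbert Spaces · Convergence Rates · Global Attractors · Thickness Exponent

**Mathematics Subject Classification (2020)** 37L30 · 37M10 · 41A25 · 46E22

## 1 Introduction

We study the Koopman operator $U_fg=g\circ f$ of a recursion $\phi_{i+1}=f(\phi_i)$ in a Hilbert space $X$. Approximations are built from samples that fill a compact limiting set $\Omega$. For smooth maps with compact derivative, we show that the box dimension of $\Omega$ governs the rate of convergence in the same way as the dimension of a smooth manifold does.

Section 2 collects background on kernels. Section 3 treats the geometry of limiting sets, and Section 4 proves the trace theorem. Upper and lower error bounds are derived in Section 5. Examples and conclusions follow in Sections 6 and 7.

### 1.1 Motivation

Fluid flows are among the main applications of Koopman theory [3]. Kernel versions of extended dynamic mode decomposition were designed for such large state spaces [2], and radial kernels require only the distances between snapshots. The usual justification is that the motion settles on a set of modest dimension. An error bound that supports this reasoning must remain meaningful when the state space has infinite dimension and the set is fractal.

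### 1.2 Broader Issues and Open Questions

#### 1.2.1 Most Relevant Recent Work

Kurdila et al. [1] formulate kernel approximation of Koopman operators for semiflows on complete metric spaces. For general limiting sets they prove convergence without a rate. They obtain rates when $\Omega$ is a Lipschitz domain or a smooth manifold, using Sobolev estimates such as those of [6]. Their bound for the data-driven operator $\mathfrak U_f^n$ assumes that $U_f$ preserves the native space.

Uniform bounds on Euclidean domains appear in [4,5]. Hamm and Steinwart [7] obtain regression rates in terms of box dimension for subsets of a fixed $\mathbb R^d$. Koopman methods for infinite-dimensional systems are developed in [8]. For general smooth operators between function spaces, algebraic rates can be impossible [9].

Compact invariant sets of maps with compact derivative have finite dimension [10,11]. Hunt and Kaloshin [12] introduced the thickness exponent, which measures how well a set is approximated by linear subspaces. It vanishes for attractors that are bounded in every Sobolev space [13]. Ott, Hunt, and Kaloshin [14] conjectured that it vanishes for many attractors of mathematical physics. A weaker quantity, the Lipschitz deviation, is shown to vanish for a class of parabolic equations in [15]. Smooth finite-dimensional reduction is known under additional conditions such as spectral gaps, and it can fail without them [16].

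#### 1.2.2 Open Questions

Reference [1] identifies rates over an unknown proper subset of the state space as a central open issue. In infinite dimensions there are two additional obstacles.

First, polynomials of a fixed degree form an infinite-dimensional space. Finite box dimension alone does not allow smoothness to improve the rate (Example 2).

Second, the native space of a radial kernel is no longer a Sobolev space. Even a quadratic observable need not agree on $\Omega$ with any of its elements (Example 3). Membership of the observable in the native space therefore cannot simply be assumed.

### 1.3 Strategy of this Paper

We remove the first obstacle using the dynamics. A state is nearly a smooth function of finitely many modes of its recent past, and Taylor expansion of this function gives small linear subspaces that nearly contain $\Omega$. This combines the determining modes of Foias and Prodi [17] with a tradeoff between smoothness and the number of charts, as in Yomdin's work [18].

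We remove the second obstacle by averaging. A random linear map of $\Omega$ into a Euclidean space has a Hölder inverse [12], but an observable need not be a smooth function of the projected state. We show that it is well approximated by an *average* of smooth functions of random projections. The partitions of unity follow Whitney [19].

### 1.4 A Review of the New Results

Let $f$ be $C^\infty$ with compact derivative on $\Omega$, where $\Omega$ is a compact invariant set or the closure of a precompact orbit. Let $D$ exceed the upper box dimension of $\Omega$, and let $\tau$ be the order of the kernel. All data are noise free.

1. **Thickness (Theorem 1).** The distance from $\Omega$ to the best $n$-dimensional subspace decays faster than every power of $n$. This proves the conjecture of [14] for smooth systems with compact linearization, with no assumption of spatial regularity.
2. **Traces (Theorem 2).** Sufficiently smooth observables are approximated on $\Omega$ within $\delta$ by native space functions of norm $O(\delta^{-\epsilon})$, for every $\epsilon>0$.
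3. **Global approximations (Theorem 3).** With $n$ centers selected from a sufficiently dense record, regularized interpolation has uniform error $O(n^{-\tau/D})$ for sufficiently smooth observables.
4. **Localized approximations (Theorem 4).** With the same kind of record and $\tau\ge m$, each fixed power of a localized version of $\mathfrak U_f^n$ has uniform error $O(n^{-m/D})$ on $C^m$ observables.
5. **Forecasts (Theorem 5).** Along every orbit in $\Omega$, and for $m<\tau+D/2$, the root mean square one-step error over $n$ steps is $O(n^{-m/D})$ after $o(n)$ exceptional steps are removed.
6. **Lower bounds (Theorem 6).** When the upper and lower box dimensions agree, the exponent in item 4 is optimal. So is the exponent $\tau/D$ on the unit ball of the native space.

In items 3 and 4, $n$ counts retained centers, and the record may be much longer. In item 5 it is the length of the record.

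## 2 Definitions and Background

### 2.1 Notation and Symbols

Throughout, $X$ is a real separable Hilbert space and $\Omega\subset X$ is compact and nonempty. Let $N(r)$ be the least number of closed $r$-balls centered in $\Omega$ that cover it. The upper and lower limits of $\log N(r)/\log(1/r)$ as $r\to0$ are denoted $\overline{\dim}\,\Omega$ and $\underline{\dim}\,\Omega$.

Let $T(\delta)$ be the least dimension of a nonzero linear subspace that is within $\delta$ of every point of $\Omega$. The *thickness exponent* is
$$\vartheta(\Omega)=\limsup_{\delta\to0}\frac{\log T(\delta)}{\log(1/\delta)}.$$
The fill distance of $\Xi\subset\Omega$ is $h_{\Xi,\Omega}=\sup_{x\in\Omega}\operatorname{dist}(x,\Xi)$.

We write $\|u\|_\Omega=\sup_\Omega|u|$. For an integer $m\ge1$, $\|u\|_{C^m}$ is the supremum of the norms of the Fréchet derivatives $u^{(l)}$, $0\le l\le m$, over a fixed $\varrho$-neighborhood of $\Omega$. If $f$ is $C^\infty$ and $f(\Omega)\subseteq\Omega$, then $\|g\circ f^j\|_{C^m}\le C_j\|g\|_{C^m}$, where the left side uses a smaller neighborhood.

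Constants may depend on $f$, $\Omega$, $\varrho$, the kernel, and the fixed exponents. They never depend on the observable, the samples, or the scale of approximation.

### 2.2 Structures in RKH Spaces

A *kernel of order $\tau>0$* has the Schoenberg form [20]
$$\mathfrak K(x,y)=\int_0^\infty e^{-t^2\|x-y\|^2/2}\,w(t)\,dt,\tag{1}$$
where $w$ is a probability density that is bounded above and below by positive multiples of $t^{-2\tau-1}$ for $t\ge1$.

The choice $w(t)\propto t^{-2\tau-1}e^{-1/(2t^2)}$ gives the Matérn kernel, which is proportional to $\|x-y\|^\tau K_\tau(\|x-y\|)$. On $\mathbb R^d$ its native space is $W^{\tau+d/2,2}$. The case $\tau=1/2$ is the Abel kernel.

Let $H_X$ be the reproducing kernel Hilbert (RKH) space of (1), and put $\mathfrak K_x=\mathfrak K(x,\cdot)$. With $\tau_0=\min(\tau,1/2)$, Equation (1) gives
$$\|\mathfrak K_x-\mathfrak K_y\|_{H_X}\le C\|x-y\|^{\tau_0}.\tag{2}$$

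Let $\xi$ be an isonormal process on $X$, that is, a centered Gaussian family with $\mathbb E\,\xi(x)\xi(y)=\langle x,y\rangle$. The assignment
$$\mathfrak K_x\mapsto\Phi_x=e^{it\xi(x)}\tag{3}$$
embeds $H_X$ isometrically in $L^2(w\,dt\times\mathbb P)$, regarded as a real Hilbert space.

For a finitely supported signed measure $\nu$, write $\nu(u)=\int u\,d\nu$, let $|\nu|$ be its total variation, and set $\|\nu\|_*=\|\int\mathfrak K_x\,d\nu(x)\|_{H_X}$.

### 2.3 Interpolation and Selection of Centers

Fix $0<\lambda<1$. For a list $S=(x_1,\dots,x_n)$ with Grammian matrix $\mathbb K$, define
$$\sigma_S(x)^2=\min_{c\in\mathbb R^n}\Big\{\Big\|\mathfrak K_x-\sum_ic_i\mathfrak K_{x_i}\Big\|_{H_X}^2+\lambda^2|c|^2\Big\}.\tag{4}$$
The minimizer is $c(x)=(\mathbb K+\lambda^2I)^{-1}(\mathfrak K(x_i,x))_i$. The regularized interpolant of a function $u$ is
$$P_Su(x)=\sum_ic_i(x)u(x_i).$$
Adding points to $S$ decreases $\sigma_S$.

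The *selection rule* starts with an empty list $S$, passes once through a record, and appends a sample $x$ whenever $\sigma_S(x)>\lambda$. Afterwards $\sigma_S\le\lambda$ at every sample, including the retained ones. This is a regularized form of the rule in [21]. The following determinant argument is standard; compare [22].

**Lemma 1** *Suppose that $\mathfrak K_{x_1},\dots,\mathfrak K_{x_n}$ lie within $\lambda/2$ of a subspace of dimension at most $M$, where $M\ge1$. If $\sigma_{(x_1,\dots,x_{i-1})}(x_i)>\lambda$ for every $i$, then $n\le CM\log(2/\lambda)$.*

*Proof* By the Schur complement formula, appending $x$ to $S$ multiplies $\det(I+\lambda^{-2}\mathbb K)$ by $1+\lambda^{-2}\sigma_S(x)^2$.

Projection on the subspace splits $\mathbb K$ into two positive semidefinite matrices. The first has rank at most $M$ and trace at most $n$. The second has trace at most $n\lambda^2/4$. Hence
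$$2^n\le\det(I+\lambda^{-2}\mathbb K)\le\Big(1+\frac n{M\lambda^2}\Big)^Me^{n/4}.$$
Take logarithms and use $\log2>1/4$. ∎

## 3 Dynamical Systems and Their Limiting Sets

**Assumption 1** *The map $f$ is $C^1$ near $\Omega$, and $f'(x)$ is compact for every $x\in\Omega$. Moreover, $f(\Omega)\subseteq\Omega$ and the set $F=\Omega\setminus f(\Omega)$ is finite.*

For a compact invariant set, $F$ is empty. For the closure of a precompact orbit, $F\subseteq\{\phi_0\}$. The first conclusion below is essentially due to Mallet-Paret and Mañé [10,11].

**Theorem 1** *Under Assumption 1, $\overline{\dim}\,\Omega<\infty$. If $f$ is $C^m$, then*
$$\vartheta(\Omega)\le\frac{\overline{\dim}\,\Omega}{m}.$$
*In particular, $\vartheta(\Omega)=0$ when $f$ is $C^\infty$.*

*Proof* Fix a bound $L\ge2$ for $\|f'\|$ near $\Omega$, and let $0<\theta\le1/2$. The operators $f'(x)$, $x\in\Omega$, form a norm-compact family of compact operators. There is therefore an orthogonal projection $P$ of finite rank $p$ such that, with $Q=I-P$,
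$$\|Qf'(x)\|\le\theta$$
on a neighborhood of $\Omega$. The constant $L$ does not depend on $\theta$.

Take first $\theta=1/8$. For $c\in\Omega$ and small $r$, the set $f(B(c,r))-f(c)$ lies within $r/8$ of the ball of radius $Lr$ in $\operatorname{ran}P$. It is covered by $K$ balls of radius $r/4$, with $K$ independent of $c$ and $r$. Moving the centers into $\Omega$ gives $N(r/2)\le KN(r)+\#F$. Thus the box dimension is finite.

Now let $\theta\le1/2$ be arbitrary and let $D>\overline{\dim}\,\Omega$. For small $\delta$, put
$$r=\delta^{1/m},\qquad j=\Big\lceil\frac{\log\delta}{\log\theta}\Big\rceil,\qquad\rho=rL^{-j}.$$
Apart from at most $j\,\#F$ points, every point of $\Omega$ equals $f^j(y)$ for some $y\in\Omega$. Choose $c$ in a minimal $\rho$-net of $\Omega$ with $\|y-c\|\le\rho$. Write $y_i=f^i(y)$ and $c_i=f^i(c)$. Then $\|y_i-c_i\|\le r$ for $i\le j$.

For $a=(a_1,\dots,a_j)\in(\operatorname{ran}P)^j$ with $\|a\|:=\max_i\|a_i\|<2r$, define
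$$z_0(a)=c,\qquad z_i(a)=Pc_i+a_i+Qf(z_{i-1}(a)).$$
These maps depend on $c$ but not on $y$. Induction gives $\|z_i(a)-c_i\|\le2\|a\|$, so they are well defined for small $\delta$.

Differentiate the recursion $l\le m$ times. The chain rule gives
$$\|z_i^{(l)}\|\le1+\theta\|z_{i-1}^{(l)}\|+R_l,$$
where $R_l$ is a fixed polynomial in the norms of the derivatives of $z_{i-1}$ of orders $1,\dots,l-1$. Induction on $l$ bounds these derivatives independently of $i$, $j$, and $c$.

Choose $a_i=P(y_i-c_i)$. Then
$$y_i-z_i(a)=Q\big(f(y_{i-1})-f(z_{i-1}(a))\big),$$
and so $\|y_j-z_j(a)\|\le\theta^j\rho\le\delta$.

The Taylor polynomial of $z_j$ at $0$ of degree $m-1$ has remainder at most $Cr^m=C\delta$. It is a polynomial in $jp$ real variables, so its values lie in a subspace of dimension at most $(jp+1)^{m-1}$. Adding these subspaces over the net gives
$$T(C\delta)\le j\,\#F+N(\rho)(jp+1)^{m-1}.$$
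Since $N(\rho)\le C\rho^{-D}$ and $j=O(\log(1/\delta))$,
$$\vartheta(\Omega)\le\frac Dm+\frac{D\log L}{\log(1/\theta)}.$$
Let $\theta\to0$, and then let $D\downarrow\overline{\dim}\,\Omega$. ∎

## 4 Traces of Smooth Functions in the RKH Space

We first work in $\mathbb R^d$ and show that the constants grow at most polynomially in $d$. Zero thickness then makes this growth negligible.

In Sections 4.1 and 4.2, $E\subset\mathbb R^d$ is compact, contains $0$, and satisfies
$$\operatorname{diam}E\le K,\qquad N_E(r)\le Kr^{-D}\quad(0<r\le1),\tag{5}$$
with $K\ge1$. Constants may depend on $K$ and $D$, but not otherwise on $E$ or $d$. A *Gaussian matrix* has independent standard normal entries.

### 4.1 Random Projections

**Lemma 2** *Let $\Lambda$ be a Gaussian $\ell\times d$ matrix, let $s=\tau+\ell/2$, and let $\nu$ be a finitely supported signed measure on $E$. Put*
$$J(\Lambda)=\int_{|\omega|\ge1}|\widehat{\Lambda_*\nu}(\omega)|^2|\omega|^{-2s}\,d\omega.$$
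*Then $\mathbb EJ(\Lambda)\le C\|\nu\|_*^2$. Moreover, there is an event of probability at least $9/10$, depending only on the first row of $\Lambda$, on which*
$$\|\Lambda_*\nu\|_{W^{-s,2}(\mathbb R^\ell)}^2\le CJ(\Lambda).$$

*Proof* The vector $\Lambda^T\omega$ is Gaussian with covariance $|\omega|^2I$. Therefore
$$\mathbb E|\widehat{\Lambda_*\nu}(\omega)|^2=\Theta(|\omega|),\qquad\Theta(t)=\iint e^{-t^2|x-y|^2/2}\,d\nu(x)\,d\nu(y)\ge0.$$
Polar coordinates and (1) give
$$\mathbb EJ=C\int_1^\infty\Theta(t)t^{-2\tau-1}\,dt\le C\|\nu\|_*^2.$$

Dudley's inequality [24] bounds $\mathbb E\sup_{x\in E}|(\Lambda x)_1|$ by a constant times $\int_0^K\sqrt{\log N_E(r)}\,dr$. By (5), there is a constant $R_0$ such that $|(\Lambda x)_1|\le R_0$ on $E$ with probability at least $9/10$.

Choose a smooth $4R_0$-periodic function $\sum_jb_je^{i\beta_jy}$ that equals $1$ on $[-R_0,R_0]$ and has $b_j=0$ whenever $|\beta_j|\le2$. These finitely many conditions can be met by modifying the function on $(R_0,3R_0)$, where the exponentials are linearly independent.

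On the event above, multiplication by this function of $y_1$ leaves $\Lambda_*\nu$ unchanged. Hence
$$\widehat{\Lambda_*\nu}(\omega)=\sum_{|\beta_j|>2}b_j\,\widehat{\Lambda_*\nu}(\omega-\beta_je_1).$$
For $|\omega|\le1$ we have $1\le|\omega-\beta_je_1|\le2|\beta_j|$. The $L^2$ norm of the left side over the unit ball is thus at most $\sum_j|b_j|(2|\beta_j|)^sJ^{1/2}\le CJ^{1/2}$. ∎

The next lemma is a quantitative form of the Hölder–Mañé embedding theorem; see [12].

**Lemma 3** *Let $1/2<\alpha<1$ and $k>2D/(1-\alpha)$. With probability at least $4/5$, a Gaussian $k\times d$ matrix $\pi$ satisfies*
$$\|\pi\|\le C\sqrt d,\qquad|x-x'|\le Cd\,|\pi(x-x')|^\alpha\quad(x,x'\in E).\tag{6}$$

*Proof* With probability at least $9/10$, $\|\pi\|\le M:=\sqrt{10kd}$. Let $t_i=\kappa2^{-i/\alpha}$ for $i\ge0$, where $\kappa\le1/8$. Choose a $(t_i/M)$-net of $E-E$ with at most $K^2(2M/t_i)^{2D}$ points.

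Suppose that $\|\pi\|\le M$ and that some $z\in E-E$ satisfies
$$2^{-i-1}K<|z|\le2^{-i}K,\qquad|\pi z|\le t_i.$$
Then a net point $z'$ satisfies $|z'|\ge2^{-i}/4$ and $|\pi z'|\le2t_i$. For fixed $z'$, the last inequality has probability at most $(2t_i/|z'|)^k$. The total probability is therefore at most
$$Cd^D\kappa^{k-2D}\sum_{i\ge0}2^{\,i(2D-k(1-\alpha))/\alpha}.$$
The series converges. Since $k>4D$, the choice $\kappa=c/d$ with $c$ small makes this probability at most $1/10$.

Outside these two exceptional events, $|\pi z|\ge\kappa(|z|/K)^{1/\alpha}$ for all $z\in E-E$. ∎

### 4.2 An Estimate with Polynomial Dependence on Dimension

**Proposition 1** *Let $m\ge1$ be an integer and $\epsilon>0$. Suppose that $\|u\|_{C^m}\le1$ on the $\varrho$-neighborhood of $E$. For every finitely supported signed measure $\nu$ on $E$ and every $0<\rho\le1$,*
$$|\nu(u)|\le Cd^C\Big(\rho^{-(\tau+D/2-m)_+-\epsilon}\|\nu\|_*+\rho^{m-\epsilon}|\nu|\Big).$$

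*Proof* Write $A\preceq B$ for $A\le Cd^CB$. Choose $\alpha\in(1/2,1)$ with $3(1-\alpha)m\le\epsilon$, and choose $k$ as in Lemma 3.

*Step 1: choice of a projection.* Let $\pi$ and $\eta$ be independent Gaussian matrices with $k$ and $m$ rows. Put $\Lambda=(\pi,\eta)$ and $s=\tau+(k+m)/2$. By Markov's inequality, $\mathbb E_\eta J(\Lambda)\le C\|\nu\|_*^2$ for a set of $\pi$ of probability at least $9/10$. Lemmas 2 and 3 therefore allow us to fix one $\pi$ that satisfies (6) and
$$\mathbb E_\eta\|\Lambda_*\nu\|_{W^{-s,2}}^2\le C\|\nu\|_*^2.\tag{7}$$

*Step 2: decomposition into scales.* Choose $0\le\chi\in C_c^\infty((-1,1)^k)$ whose integer translates sum to one. Put $\chi_{j,q}(y)=\chi(2^jy-q)$ for $j\ge0$ and $q\in\mathbb Z^k$.

Call $q$ *active at level $j$* if $\operatorname{supp}\chi_{j,q}$ meets $\pi E$. In that case choose $c_{j,q}\in E$ whose projection lies in this support. By (5) and (6), the number of active indices is $\preceq2^{jD}$.

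Let $T_c$ be the Taylor polynomial of $u$ at $c$ of degree $m-1$. For $x,c,c'\in E$ and $l<m$,
$$|u(x)-T_c(x)|\le C|x-c|^m,\qquad\|(T_{c'}-T_c)^{(l)}(c)\|\le C|c-c'|^{m-l}.\tag{8}$$
These follow from Taylor's theorem at distances below $\varrho$, and from boundedness at larger distances. On $E$, define
$$u_j(x)=\sum_{q\text{ active}}\chi_{j,q}(\pi x)\,T_{c_{j,q}}(x).$$
Equations (6) and (8) give $\|u-u_j\|_E\preceq2^{-j\alpha m}$. Moreover, on $E$,
$$(u_{j+1}-u_j)(x)=\sum_{q,q'}(\chi_{j,q}\chi_{j+1,q'})(\pi x)\,(T_{c_{j+1,q'}}-T_{c_{j,q}})(x).$$

With $r=2^{-j}$, this difference has the form
$$v(x)=\sum_p\psi_p(\pi x)\sum_{l<m}A_{p,l}(x-c_p,\dots,x-c_p),\tag{9}$$
where:

- the number of indices $p$ is $\preceq r^{-D}$, and $c_p\in E$;
- $\psi_p$ is supported in a cube of side $2r$ containing $\pi c_p$;
- the supports have bounded overlap, and $|\partial^\beta\psi_p|\le C_\beta r^{-|\beta|}$;
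- $A_{p,l}$ is an $l$-linear form with $\|A_{p,l}\|\preceq r^{\alpha(m-l)}$.

The function $u_0$ also has this form, with $r=1$.

*Step 3: representation as an average.* Let $\eta_1,\dots,\eta_m$ be the rows of $\eta$. Their independence gives, for every $l$-linear form $A$ with $l\le m$,
$$\mathbb E_\eta\Big[A(\eta_1,\dots,\eta_l)\prod_{i\le l}\langle\eta_i,z\rangle\Big]=A(z,\dots,z).\tag{10}$$
Put $b=1+\|\eta\|$ and $R=Cd\,b\,r^\alpha$. By (6), we can choose $C$ so that $R\ge r$ and $|\eta(x-c_p)|\le R$ whenever $x\in E$ and $\psi_p(\pi x)\ne0$.

Take $\zeta\in C_c^\infty(\mathbb R^m)$ equal to one on the closed unit ball. For $(y,z)\in\mathbb R^k\times\mathbb R^m$, set
$$G_\eta(y,z)=\sum_p\psi_p(y)\,\zeta\Big(\frac{z-\eta c_p}R\Big)\sum_{l<m}A_{p,l}(\eta_1,\dots,\eta_l)\prod_{i\le l}\big(z_i-\langle\eta_i,c_p\rangle\big).$$
At $(y,z)=\Lambda x$ with $x\in E$, the factor $\zeta$ equals one in every term with $\psi_p(y)\neq0$. Thus (10) gives
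$$v(x)=\mathbb E_\eta\,G_\eta(\Lambda x)\qquad(x\in E).\tag{11}$$

*Step 4: the Sobolev norm.* The properties of (9) and the inequality $R\ge r$ give
$$|\partial^\beta G_\eta|\preceq b^{2m}r^{\alpha m-|\beta|}\quad(|\beta|\le\lceil s\rceil),\qquad\operatorname{vol}(\operatorname{supp}G_\eta)\preceq b^mr^{k+\alpha m-D}.$$
Interpolation between $L^2$ and $W^{\lceil s\rceil,2}$ yields
$$\|G_\eta\|_{W^{s,2}}\preceq b^{3m}r^\gamma,\qquad\gamma=m-\tau-\frac D2-\frac32(1-\alpha)m.$$
The number $k$ cancels from this exponent, and $\gamma\ge m-\tau-D/2-\epsilon/2$.

Since $\mathbb Eb^{6m}\preceq1$, Equations (7) and (11) and the Cauchy–Schwarz inequality give
$$|\nu(v)|\preceq r^\gamma\|\nu\|_*.$$
Choose $j_0$ with $2^{-j_0}\le\rho<2^{1-j_0}$. Sum the last estimate over $u_0$ and the differences $u_{j+1}-u_j$, $j<j_0$. Finally, add $|\nu(u-u_{j_0})|\preceq\rho^{\alpha m}|\nu|$. ∎

### 4.3 The Trace Theorem

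**Theorem 2** *Let $\Omega\subset X$ be compact, with $\vartheta(\Omega)=0$ and $\overline{\dim}\,\Omega<D<\infty$. Let $m\ge1$ be an integer, and let $a>0$ satisfy $a\ge\tau+D/2-m$. For every $u\in C^m$ and $0<r\le1$, there is $v\in H_X$ with*
$$\|u-v\|_\Omega\le Cr^m\|u\|_{C^m},\qquad\|v\|_{H_X}\le Cr^{-a}\|u\|_{C^m}.$$
*Equivalently, every finitely supported signed measure $\nu$ on $\Omega$ satisfies*
$$|\nu(u)|\le C\big(r^{-a}\|\nu\|_*+r^m|\nu|\big)\|u\|_{C^m}.\tag{12}$$

*Proof* Normalize $\|u\|_{C^m}=1$. Choose $D'\in(\overline{\dim}\,\Omega,D)$, so that $(\tau+D'/2-m)_+<a$. Choose first $\beta>0$ and then $\epsilon>0$ so small that
$$(1+\beta)(m-\epsilon)>m,\qquad(1+\beta)\big((\tau+D'/2-m)_++\epsilon\big)<a.\tag{13}$$
Put $\delta=\min(\varrho/2,r^{(m+a)/\tau_0})$. Let $\Pi$ be the orthogonal projection on a subspace of dimension $d=T(\delta)$ that is within $\delta$ of $\Omega$.

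The set $E=\Pi\Omega$ satisfies (5) with exponent $D'$ and with $K$ independent of $\delta$. The kernel is translation invariant, so we may translate $E$ to contain $0$. The function $u$ is $C^m$ on the $\varrho/2$-neighborhood of $E$, and (2) gives
$$|\nu(u)-(\Pi_*\nu)(u)|\le C\delta|\nu|,\qquad\|\Pi_*\nu\|_*\le\|\nu\|_*+C\delta^{\tau_0}|\nu|.$$
Apply Proposition 1 to $\Pi_*\nu$ with $\rho=r^{1+\beta}$. Because $\vartheta(\Omega)=0$, the factor $d^C$ grows more slowly than every positive power of $1/r$. The strict inequalities in (13) absorb it, and (12) follows.

By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of functionals dominated by each. Apply this to (12). The first summand is represented by some $v\in H_X$. Evaluating the second at point masses bounds $u-v$ on $\Omega$. The converse implication is immediate. ∎

## 5 Approximations of the Koopman Operator

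In this section Assumption 1 holds, $f$ is $C^\infty$, and the kernel has order $\tau$. Thus $\vartheta(\Omega)=0$ by Theorem 1. Except in Theorem 6, $D$ is any fixed number greater than $\overline{\dim}\,\Omega$.

### 5.1 The Number of Centers

**Lemma 4** *Let $0<r<1$, $\lambda=r^\tau$, and $\epsilon>0$. From any record in $\Omega$, the selection rule retains at most $Cr^{-D}$ points. If the record lies in a closed ball of radius $2r$ centered in $\Omega$, it retains at most $Cr^{-\epsilon}$ points.*

*Proof* Fix $c\in\Omega$. We construct a small subspace within $\lambda/2$ of $\mathfrak K_x$ for all $x\in\Omega$ with $\|x-c\|\le2r$.

Let $b\ge1$, and choose an integer $q\ge\tau+1$ with $(3b)^{2q}\le q!$. Put $\rho=r/b$ and $\delta=\rho^{\tau+1}$. Take $\Pi$ of rank $T(\delta)$ as in the previous proof, and let $z=\Pi(x-c)$. Then $\|z\|\le2b\rho$ and $\|x-c-z\|\le2\delta$. Approximate $\Phi_x$ in (3) by
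$$\widetilde\Phi_x=\mathbf 1_{\{t\le1/\rho\}}\,\Phi_c\sum_{l<q}\frac{(it\xi(z))^l}{l!}.$$

There are three errors in $L^2(w\,dt\times\mathbb P)$. Discarding $t>1/\rho$ costs $C\rho^\tau$. Replacing $x$ by $c+z$ on the remaining range costs at most $2\delta/\rho=2\rho^\tau$. For fixed $t$, the Taylor remainder has $L^2(\mathbb P)$ norm at most
$$(t\|z\|)^q\frac{\sqrt{(2q-1)!!}}{q!}\le\frac{(3b)^q}{\sqrt{q!}}(t\rho)^q\le(t\rho)^q.$$
Its contribution is at most $C\rho^\tau$, since $\int_0^{1/\rho}(t\rho)^{2\tau+2}w\,dt\le C\rho^{2\tau}$.

These constants do not depend on $b$. Fix $b$ so that the total error is at most $r^\tau/2$.

The functions $\widetilde\Phi_x$ lie in a real subspace of dimension at most $(T(\delta)+1)^q$, which is $O(r^{-\epsilon'})$ for every $\epsilon'>0$. Its orthogonal projection into the image of $H_X$ is the required subspace. Lemma 1 proves the second assertion. For the first, add these subspaces over a minimal $r$-net of $\Omega$ and apply Lemma 1 again. ∎

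### 5.2 Global Approximations

Let $0<r\le1/2$ and $\lambda=r^\tau$. Let $\Xi\subset\Omega$ be a finite record satisfying
$$h_{\Xi,\Omega}\le\lambda^{1/\tau_0}.\tag{14}$$
If $\Omega$ is the closure of an orbit, every sufficiently long initial segment satisfies (14).

Let $\Omega_n$ be the list of $n$ points retained from $\Xi$, and write $P_n=P_{\Omega_n}$. The function $P_nU_fg$ is computed from the data $(x_i,g(f(x_i)))$, $x_i\in\Omega_n$.

**Theorem 3** *Under (14), we have $n\le Cr^{-D}$ and*
$$\|U_fg-U_fP_ng\|_\Omega\le Cr^\tau\|g\|_{H_X}\le Cn^{-\tau/D}\|g\|_{H_X}.$$
*If $m>\tau+\frac12\overline{\dim}\,\Omega$, then for every $\epsilon>0$,*
$$\|U_fg-U_fP_ng\|_\Omega+\|U_fg-P_nU_fg\|_\Omega\le Cr^{\tau-\epsilon}\|g\|_{C^m}.$$
*In particular, this error is at most $Cn^{-\tau/D}\|g\|_{C^m}$. The state forecast satisfies $\sup_{x\in\Omega}\|f(x)-P_nf(x)\|\le Cn^{-\tau/D}$.*

*Proof* Lemma 4 bounds $n$. By (4), $\sigma_{\Omega_n}$ is $1$-Lipschitz as a function of $\mathfrak K_x$. Equations (2) and (14) therefore give $\sigma_{\Omega_n}\le C\lambda$ throughout $\Omega$. For $x\in\Omega$, the measure $\nu_x=\delta_x-\sum_ic_i(x)\delta_{x_i}$ satisfies
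$$\|\nu_x\|_*\le C\lambda,\qquad|c(x)|\le C,\qquad|\nu_x|\le C\sqrt n.\tag{15}$$
Since $u(x)-P_nu(x)=\nu_x(u)$ and $f(\Omega)\subseteq\Omega$, the first estimate follows.

For $u\in C^m$, apply (12) with a dimension bound $D'$ such that $\tau+D'/2\le m$. Every $a>0$ is then allowed. At scale $r^A$ we obtain
$$|\nu_x(u)|\le C\big(r^{\tau-Aa}+\sqrt n\,r^{Am}\big)\|u\|_{C^m}.$$
Choose $A$ with $Am\ge\tau+D/2$, and take $a=\epsilon/A$. Apply the result to $u=g$ and to $u=g\circ f$.

To express the error in terms of $n$, use $n\le Cr^{-D''}$ for some $D''\in(\overline{\dim}\,\Omega,D)$ and take $\epsilon$ small. For the state forecast, take $u=\langle v,f\rangle$ and the supremum over unit vectors $v\in X$. ∎

### 5.3 Localized Data-Dependent Approximations $\mathfrak U_f^n$

Now let $\tau\ge1$, and keep $r$, $\lambda$, and $\Xi$ as above. Choose a maximal subset of $\Xi$ whose points are more than $r$ apart, and call its points *anchors*. For each anchor $c$, apply the selection rule to the samples within $2r$ of $c$, obtaining a list $S_c$. Let $n$ be the total length of these lists.

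For $x\in\Omega$, choose a nearest anchor $c(x)$ and define
$$I_nu(x)=P_{S_{c(x)}}u(x),\qquad\mathfrak U_f^n=I_nU_fI_n.$$
This is the data-driven operator of [1], with localized regularized interpolation in place of projection. It acts linearly on bounded functions on $\Omega$ and has rank at most $n$. Its matrix is determined by the retained pairs $(x_i,f(x_i))$.

**Theorem 4** *Let $1\le m\le\tau$ and assume (14). Then $n\le Cr^{-D}$. For every fixed integer $j\ge1$ and every $\epsilon>0$,*
$$\|U_f^jg-(\mathfrak U_f^n)^jg\|_\Omega\le Cr^{m-\epsilon}\|g\|_{C^m}.$$
*In particular,*
$$\|U_f^jg-(\mathfrak U_f^n)^jg\|_\Omega\le Cn^{-m/D}\|g\|_{C^m}.$$

*Proof* There are at most $N(r/2)$ anchors. Lemma 4 bounds each list by $Cr^{-\epsilon}$ for arbitrarily small $\epsilon$, which gives the bound on $n$.

Fix $x\in\Omega$ and put $c=c(x)$. By (14), $h_{\Xi,\Omega}\le r^{2\tau}\le r/2$. Both $x$ and its nearest sample therefore lie within $2r$ of $c$. As in (15), the error functional $\nu_x(u)=u(x)-I_nu(x)$ satisfies
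$$\|\nu_x\|_*\le Cr^\tau,\qquad|\nu_x|\le Cr^{-\epsilon}.$$
It is supported within $2r$ of $c$. We also have $\|I_nu\|_\Omega\le Cr^{-\epsilon}\|u\|_\Omega$.

Let $\|u\|_{C^m}\le1$, and let $T_c$ be its Taylor polynomial at $c$ of degree $m-1$. The remainder satisfies
$$|\nu_x(u-T_c)|\le Cr^m|\nu_x|\le Cr^{m-\epsilon}.$$
The polynomial $T_c$ has bounded $C^{m'}$ norm for every $m'$. Apply (12) with an integer $m'\ge\tau+D/2$ and $a=\epsilon$ to get
$$|\nu_x(T_c)|\le C(r^{\tau-\epsilon}+r^{m'-\epsilon})\le Cr^{m-\epsilon}.$$
Thus $\|u-I_nu\|_\Omega\le Cr^{m-\epsilon}\|u\|_{C^m}$.

Finally, use the identities
$$\mathfrak U_f^n-U_f=I_nU_f(I_n-I)+(I_n-I)U_f$$
and
$$(\mathfrak U_f^n)^j-U_f^j=\sum_{i<j}(\mathfrak U_f^n)^i(\mathfrak U_f^n-U_f)U_f^{j-1-i}.$$
In each resulting term, $I_n-I$ acts on a $C^m$ function. The other factors cost at most $Cr^{-2j\epsilon}$. Since $\epsilon$ is arbitrary, the first estimate follows. The second follows as in Theorem 3. ∎

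The same interpolation estimate applies to the orbital Koopman operator $\mathcal U_\phi g=g\circ\phi$ of any trajectory in $\Omega$. It gives $\sup_t|\mathcal U_\phi g-\mathcal U_\phi I_ng|\le Cn^{-m/D}\|g\|_{C^m}$.

### 5.4 Forecasts along an Orbit

The next result uses every sample and requires no condition on the fill distance.

**Theorem 5** *Let $(\phi_i)$ be any orbit in $\Omega$, and let $1\le m<\tau+D/2$. For $n\ge2$, set $\lambda=n^{-\tau/D}$ and*
$$\hat y_i=\big(P_{(\phi_0,\dots,\phi_{i-1})}U_fg\big)(\phi_i),$$
*with $\hat y_0=0$. For every $D'\in(\overline{\dim}\,\Omega,D)$, there is a set $\mathcal I$ of at most $Cn^{D'/D}$ times, independent of $g$, such that*
$$\frac1n\sum_{0\le i<n,\ i\notin\mathcal I}|g(\phi_{i+1})-\hat y_i|^2\le Cn^{-2m/D}\|g\|_{C^m}^2.$$

*Proof* Put $r=n^{-1/D}$, $u=U_fg$, and $\sigma_i=\sigma_{(\phi_0,\dots,\phi_{i-1})}(\phi_i)$. Let $\mathcal I=\{i<n:\sigma_i>\lambda\}$. Removing centers increases $\sigma$, so the selection rule retains every point of the subsequence indexed by $\mathcal I$. Lemma 4 gives $\#\mathcal I\le Cr^{-D'}$.

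We use the ridge regression identity [23]
$$\sum_{i<n}\frac{|u(\phi_i)-\hat y_i|^2}{\sigma_i^2+\lambda^2}=\min_{v\in H_X}\Big\{\|v\|_{H_X}^2+\lambda^{-2}\sum_{i<n}|u(\phi_i)-v(\phi_i)|^2\Big\}.$$
Both sides equal $y^T(\mathbb K+\lambda^2I)^{-1}y$ with $y_i=u(\phi_i)$, the left by successive Schur complements. Consequently, for every $v\in H_X$, the average in the theorem is at most
$$2r^{2\tau+D}\|v\|_{H_X}^2+2\|u-v\|_\Omega^2.$$
Theorem 2 with $a=\tau+D/2-m$ bounds this by $Cr^{2m}\|g\|_{C^m}^2$. ∎

### 5.5 Lower Bounds

**Theorem 6** *Let $0<D<\underline{\dim}\,\Omega$ and $m\ge1$. For any $n\ge1$ points of $\Omega$, there are functions $g_1,g_2$ that vanish at these points and satisfy*
$$\|g_1\|_{C^m}\le1,\qquad\|U_fg_1\|_\Omega\ge cn^{-m/D},$$
$$\|g_2\|_{H_X}\le1,\qquad\|U_fg_2\|_\Omega\ge cn^{-\tau/D}.$$

The data cannot distinguish $g_i$ from $-g_i$. These are therefore lower bounds for the worst-case error of any method that uses $n$ values of the observable in $\Omega$, even if it knows $f$.

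*Proof* Choose $D'\in(D,\underline{\dim}\,\Omega)$. There is a point $x\in\Omega$ at distance at least $h=cn^{-1/D'}\le1$ from the given points $x_i$ and from $F$. In particular, $x\in f(\Omega)$.

For $g_1$, take a suitable constant multiple of $h^m\psi(\|\cdot-x\|^2/h^2)$, where $\psi\in C_c^\infty(-1,1)$ and $\psi(0)=1$.

For $g_2$, consider any $\nu=\delta_x-\sum_ic_i\delta_{x_i}$. After translation, its support lies in a finite-dimensional set satisfying (5), with constants determined by $\Omega$. Let $\pi$ be Gaussian with $k$ rows, and put $\rho=h(10n)^{-1/k}$.

With probability at least $9/10$, $|\pi(x-x_i)|\ge\rho$ for all $i$. Lemma 2 and Markov's inequality provide such a $\pi$ with
$$\|\pi_*\nu\|_{W^{-s,2}}\le C\|\nu\|_*,\qquad s=\tau+k/2.$$
A smooth bump of height one and radius $\rho$ centered at $\pi x$ has $W^{s,2}$ norm at most $C\rho^{-\tau}$. Testing $\pi_*\nu$ against it gives $\|\nu\|_*\ge c\rho^\tau$.

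Choose $k$ so that $1/D'+1/k\le1/D$. The distance from $\mathfrak K_x$ to the span of the $\mathfrak K_{x_i}$ is then at least $cn^{-\tau/D}$. Take $g_2$ to be the normalized component of $\mathfrak K_x$ orthogonal to this span. ∎

## 6 Analytical Examples

*Example 1 (Navier–Stokes equations)* Consider the two-dimensional Navier–Stokes equations in a smooth bounded domain, with no-slip boundary conditions, any positive viscosity, and a time-independent force in $L^2$. Let $X$ and $V$ be the usual divergence-free subspaces of $L^2$ and $H_0^1$. Let $f$ be the time-one map. Its orbits are precompact, and it has a compact global attractor [25].

Put $W=L^2(0,1;V)\cap H^1(0,1;V')$. By Ladyzhenskaya's inequality, the nonlinearity is a bounded bilinear map from $W\times W$ to $L^2(0,1;V')$. The linearized initial value problem is uniquely solvable in $W$. The implicit function theorem therefore shows that $f$ is $C^\infty$.

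Every solution $v$ of the homogeneous linearized equation satisfies
$$\|v(1)\|_X^2\le C\int_0^1\|v(t)\|_X^2\,dt,$$
by the energy inequality and Gronwall's lemma. Since $W$ embeds compactly in $L^2(0,1;X)$, the derivative of $f$ is compact.

Theorems 1–6 thus apply to the global attractor, to every positive limit set, and to the closure of every orbit of $f$. The kernel uses only $L^2$ distances between velocity fields. No inertial manifold is required.

*Example 2 (Compactness cannot be replaced by contraction)* Let $X=\mathbb R\times\ell^2(\mathcal W)$, where $\mathcal W$ is the set of nonempty finite binary words. Define isometries $S_ie_v=e_{iv}$ for $i=0,1$. For $s$ near $[2i/3,(2i+1)/3]$, set
$$f(s,y)=\big(3s-2i,\ e_i+\tfrac12S_iy\big).$$
Let $\Omega$ be the product of the middle-thirds Cantor set with
$$Y=\Big\{\sum_{k\ge1}2^{1-k}e_{\omega_1\cdots\omega_k}:\omega\in\{0,1\}^{\mathbb N}\Big\}.$$
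The map $f$ is smooth near $\Omega$ and is conjugate on $\Omega$ to the two-sided shift. Its derivative is a rank-one operator plus an operator of norm $1/2$. The box dimension of $\Omega$ is $1+\log2/\log3$.

Given $n$ samples, choose $k$ with $2^{k-1}\le n<2^k$. Some word $v$ of length $k$ is a prefix of none of their sequences $\omega$. The linear observable $g(s,y)=\langle e_v,y\rangle$ vanishes at all samples, whereas $\|U_fg\|_\Omega=2^{1-k}\ge1/n$. No degree of smoothness gives a worst-case rate better than $1/n$.

*Example 3 (A smooth observable outside the native space)* In $X=\ell^2$, let $a_j=2^{-j^2}$, and define the compact linear map $f(e_j)=(a_{j+1}/a_j)e_{j+1}$. Assumption 1 holds for $\Omega=\{0\}\cup\{\pm a_je_j:j\ge1\}$.

Let $\tau>2$, and consider
$$\Delta_ju=a_j^{-2}\big(u(a_je_j)+u(-a_je_j)-2u(0)\big).$$
Under (3), this functional is represented by $a_j^{-2}(2\cos(ta_j\xi(e_j))-2)$. By dominated convergence, its $L^2$ distance from $-t^2\xi(e_j)^2$ tends to zero. The latter functions converge weakly to $-t^2$, because the functions $t^2(\xi(e_j)^2-1)$ are orthogonal and have equal finite norms. Thus $\Delta_ju$ converges for every $u\in H_X$.

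For $g(x)=\sum_j(-1)^jx_j^2$, however, $\Delta_jg=2(-1)^j$. No element of $H_X$ agrees with $g$ on $\Omega$. The approximation in Theorem 2 therefore cannot be replaced by exact membership, however smooth the observable is.

## 7 Conclusions

For smooth systems with compact derivative, compact invariant sets and closures of precompact orbits have zero thickness. On these sets, radial kernels of finite order approximate smooth observables at rates governed by the box dimension. Localized approximations of the Koopman operator attain the optimal exponent when the upper and lower box dimensions coincide. The results require no Koopman-invariant native space, smooth reduction, or mixing hypothesis.

The constants depend on the limiting set and are not explicit. The analysis concerns noise-free data and fixed forecast horizons. It does not cover the Gaussian kernel or convergence of spectra, and it does not bound the time an orbit needs to satisfy (14).

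## References

1. A. J. Kurdila, S. T. Paruchuri, N. Powell, J. Guo, P. Bobade, B. Estes, and H. Wang. Approximation of discrete and orbital Koopman operators over subsets and manifolds. Preprint, 2022. doi:10.21203/rs.3.rs-1727747/v1.
2. M. O. Williams, C. W. Rowley, and I. G. Kevrekidis. A kernel-based method for data-driven Koopman spectral analysis. *J. Comput. Dyn.*, 2, 2015.
3. I. Mezić. Analysis of fluid flows via spectral properties of the Koopman operator. *Annu. Rev. Fluid Mech.*, 45, 2013.
4. F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.*, 24, 2025.
5. Koopman operator, Koopman spectrum, and their learning on reproducing kernel Banach spaces. arXiv:2612.23590, 2026.
6. E. Fuselier and G. B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM J. Numer. Anal.*, 50, 2012.
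7. T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 49, 2021.
8. A. Mauroy. Koopman operator framework for spectral analysis and identification of infinite-dimensional systems. *Mathematics*, 9, 2021.
9. N. B. Kovachki, S. Lanthaler, and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.
10. J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J. Differential Equations*, 22, 1976.
11. R. Mañé. On the dimension of the compact invariant sets of certain non-linear maps. *Lecture Notes in Math.*, 898, 1981.
12. B. R. Hunt and V. Y. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12, 1999.
13. P. K. Friz and J. C. Robinson. Smooth attractors have zero "thickness". *J. Math. Anal. Appl.*, 240, 1999.
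14. W. Ott, B. Hunt, and V. Kaloshin. The effect of projections on fractal sets and measures in Banach spaces. *Ergodic Theory Dynam. Systems*, 26, 2006.
15. E. Pinto de Moura and J. C. Robinson. Lipschitz deviation and embeddings of global attractors. *Nonlinearity*, 23, 2010.
16. S. Zelik. Inertial manifolds and finite-dimensional reduction for dissipative PDEs. *Proc. Roy. Soc. Edinburgh Sect. A*, 144, 2014.
17. C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 39, 1967.
18. Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 57, 1987.
19. H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.
20. I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.
21. Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.*, 52, 2004.
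22. S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
23. F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 473, 2013.
24. R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1, 1967.
25. R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Second edition, Springer, 1997.
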